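\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{\bf Bifurcation for scalar stochastic Hamiltonian systems with boundary conditions and an odd sublinear nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We solve the nonlinear eigenvalue problem for a class of one-dimensional, time-invariant stochastic Hamiltonian systems. The Hamiltonian is a quadratic form satisfying the monotonicity condition, plus $\lambda G(y)$. Here $g=G'$ is smooth, Lipschitz and odd, and $g(y)/y$ decreases strictly from $1$ to $0$ on $(0,\infty)$. If Peng's condition $H_{23}=-H_{33}H_{13}$ holds and $H_{13}\ne0$, there are never more than two nontrivial solutions. Of the infinitely many simple eigenvalues of the linearization, only the first one, $\lambda_1$, is then a bifurcation point. In all other cases the bifurcation points form the set $\{\lambda_1\}\cup[\lambda_*,\infty)$, with $\lambda_*$ explicit. For each $\lambda>\lambda_*$ there are then arbitrarily small solutions whose martingale part is prescribed freely on an initial random interval. The proofs continue the decoupling field beyond the blow-up time of the Riccati equation.
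\end{abstract}

\noindent{\bf Keywords}: Nonlinear eigenvalue problem; Bifurcation; Stochastic Hamiltonian system; Forward-backward SDE; Decoupling field; Degenerate parabolic equation.

\medskip
\noindent{\bf 2020 AMS MSC}: 60H10; 34F05; 47J15; 35K65.

\section{Introduction}

Throughout, $T>0$ is a time horizon, $B$ is a real Brownian motion, and $\mathbb F=\{\mathscr F_t\}$ is its augmented filtration. Solutions are sought among the $\mathbb F$-progressively measurable processes $\xi=(x,y,z)$ with $\|\xi\|^2=\E\int_0^T|\xi_t|^2\dd t<\infty$.

Let $h,\bar h$ be Hamiltonians with a critical point at the origin, and put $h^\lambda=h+\lambda\bar h$. A real number $\lambda$ is an \emph{eigenvalue} if the forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{general}
\left\{\begin{aligned}
&\dd x_t=\partial_yh^\lambda(\xi_t)\dd t+\partial_zh^\lambda(\xi_t)\dd B_t,\qquad
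-\dd y_t=\partial_xh^\lambda(\xi_t)\dd t-z_t\dd B_t,\\
&x_0=0,\qquad y_T=0
\end{aligned}\right.
\end{equation}
has a nonzero solution. This problem goes back to Peng \cite{Peng}. It is formulated in the above generality by Jing and Wang \cite{JW2}, whose paper is our starting point. To our knowledge, the existing results all concern quadratic Hamiltonians, that is, linear systems. They cover constant coefficients \cite{Peng,JW1}, time-dependent coefficients \cite{JW2}, Poisson jumps \cite{WW} and regime switching \cite{CHW}.

In mechanics, a main reason for computing the eigenvalues of a linear system is that they locate the small solutions of a nonlinear one. Call $\lambda_0$ a \emph{bifurcation point} if there are $\lambda^{(n)}\to\lambda_0$ and corresponding solutions $\xi^{(n)}\neq0$ with $\|\xi^{(n)}\|\to0$. For deterministic Sturm--Liouville problems, the bifurcation points are exactly the eigenvalues of the linearization \cite{CR}, and an unbounded branch issues from each of them \cite{Rab}. In the Chafee--Infante problem \cite{CI}, one new pair of solutions appears at every eigenvalue.

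We determine what becomes of this picture for the stochastic system
\begin{equation}\label{main}
\left\{\begin{aligned}
&\dd x_t=[H_{21}x_t+H_{22}y_t+H_{23}z_t+\lambda g(y_t)]\dd t+[H_{31}x_t+H_{32}y_t+H_{33}z_t]\dd B_t,\\
&-\dd y_t=[H_{11}x_t+H_{12}y_t+H_{13}z_t]\dd t-z_t\dd B_t,\\
&x_0=0,\qquad y_T=0.
\end{aligned}\right.
\end{equation}
This is \eqref{general} with scalar $x,y,z$, with $h=\frac12\xi^\top H\xi$, and with $\bar h=\int_0^yg$.

\begin{ass}\label{A}
$H$ is a constant symmetric $3\times3$ matrix satisfying the monotonicity condition of \cite{HP}: for some $\beta>0$,
\begin{equation}\label{mono}
Q(\xi):=H_{11}x^2-H_{22}y^2-2H_{23}yz-H_{33}z^2\ge\beta|\xi|^2 .
\end{equation}
The function $g\in C^\infty(\R)$ is odd, $g'$ is bounded, $g'(0)=1$, and $g(y)/y$ is strictly decreasing on $(0,\infty)$ with limit $0$.
\end{ass}

Examples are $g=\tanh$ and $g=\arctan$. The linearization of \eqref{main} has $g(y)=y$. Up to a constant factor in $\lambda$, it is the subject of the following result.

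\begin{thm}[\cite{Peng}, Theorem 3.2; \cite{JW1}, Theorem 1.3]\label{peng}
Assume \eqref{mono} and $H_{23}=-H_{33}H_{13}$. The eigenvalues of the linearization form a sequence $0<\lambda_1<\lambda_2<\cdots$, each eigenspace is a line, and $\lambda_n$ has the order $n^2$.
\end{thm}

The nonlinear problem is governed by the condition
\begin{equation}\tag{R}\label{R}
H_{23}=-H_{33}H_{13}\qquad\text{and}\qquad H_{13}\neq0,
\end{equation}
and by two numbers $0<\lambda_1<\lambda_*<\infty$ given explicitly in \eqref{thresholds}. They depend only on $H$ and $T$, and $\lambda_1$ is always the least eigenvalue of the linearization. Our main results are the next two theorems.

\begin{thm}\label{T1}
Under Assumption \ref{A}, the set of bifurcation points of \eqref{main} is
\[
\{\lambda_1\}\quad\text{if \eqref{R} holds},\qquad\qquad
\{\lambda_1\}\cup[\lambda_*,\infty)\quad\text{if \eqref{R} fails}.
\]
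\end{thm}

\begin{thm}\label{T2}
Under Assumption \ref{A}, problem \eqref{main} has the following solutions.
\begin{enumerate}
\item[(i)] If $\lambda\le\lambda_1$, the only solution is zero.
\item[(ii)] If $\lambda_1<\lambda\le\lambda_*$, there are exactly two nonzero solutions. They are $\pm(x,y,z)$, with $y>0$ on $[0,T)$.
\item[(iii)] Let $\lambda>\lambda_*$ and let \eqref{R} hold. There is $T^*(\lambda)\in(0,\infty]$, independent of $T$, such that the conclusion of (ii) holds if $T\le T^*(\lambda)$, and that of (i) holds if $T>T^*(\lambda)$. Moreover, $T^*(\lambda)=\infty$ if and only if $H_{12}+H_{11}H_{33}\le0$.
\item[(iv)] Let $\lambda>\lambda_*$ and let \eqref{R} fail. There is $t_0\in(0,T)$, and for each $\varepsilon>0$ there is $r>0$, with the following property. Choose any $y_0\in(-r,r)$ and any process $z$ with $\|z\|<\infty$. Solve the two equations of \eqref{main} forward from $(0,y_0)$ until
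\[
\theta=t_0\wedge\inf\{t:|x_t|+|y_t|\ge r\}.
\]
Then $(x,y,z)|_{[0,\theta]}$ extends to a solution of \eqref{main} of norm at most $\varepsilon$.
\end{enumerate}
\end{thm}

Thus the classical picture fails for every $H$ satisfying \eqref{mono}. Under \eqref{R}, none of the simple eigenvalues $\lambda_2,\lambda_3,\dots$ of Theorem \ref{peng} is a bifurcation point, and even the first pair of solutions can cease to exist. Without \eqref{R}, a whole half-line consists of bifurcation points.

\begin{rem}
The oscillation of linear eigenfunctions, measured in \cite{Peng,JW2} by the statistic period, is not inherited by \eqref{main}. Under \eqref{R}, $y$ never changes sign. In (iv), the choice $y_0=0$, $z=1$ gives a solution for which $y$ changes sign infinitely often almost surely.
\end{rem}

The method of decoupling \cite{MPY,Del,MWZZ,FI} looks for a Lipschitz function $\phi$ with $y_t=\phi(t,u_t)$, where $u$ is the forward variable. We take $u=x-H_{33}y$. For $\lambda>\lambda_*$, the slope of $\phi$ at $u=0$ becomes infinite inside $(0,T)$, and we continue $\phi$ past this time. Under \eqref{R}, $\phi$ solves a conservation law whose viscosity vanishes only at $u=0$, and an $L^1$ estimate confines all solutions to its graph when $u\ne0$. If $H_{23}\ne-H_{33}H_{13}$, the equation is of porous medium type near $u=0$. An explicit feedback then steers every point near the origin onto the graph.

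Several ingredients have precedents. Carmona and Delarue \cite{CD} relate degenerate FBSDEs to scalar conservation laws. Nondegenerate noise is known to give uniqueness \cite{Del}, and \cite{DF} studies this effect for a Burgers equation with odd data. Treating $z$ as a control that must reach a target is the viewpoint of \cite{MY,ST}. Our $L^1$ estimate follows the idea of Kruzhkov \cite{Kru}, and the uniqueness of the positive solution adapts the argument of \cite{BO}. The parabolas in Section \ref{flex} are suggested by the travelling waves of the porous medium equation \cite{Vaz}. We do not treat higher dimensions, time-dependent coefficients, or $g$ that is not odd.

Section \ref{prelim} collects standard tools, and Section \ref{form} rewrites the problem. The decoupling field is built in Section \ref{field}. Sections \ref{low}, \ref{rigid} and \ref{flex} prove parts (i)--(ii), (iii) and (iv) of Theorem \ref{T2}. Theorem \ref{T1} is proved in Section \ref{bif}, and Section \ref{ex} gives examples.

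\section{Preliminaries}\label{prelim}

\subsection{A stability estimate}

We use the following form of the usual short-time estimate for FBSDEs (compare \cite{Del}). Its proof is in the Appendix.

\begin{lem}\label{stab}
For $L\ge1$ there are $h_L,C_L>0$, depending only on $L$ and $T$, with the following property. Let $W$ be a finite-dimensional Brownian motion, let $\theta\le\theta'\le T$ be stopping times, and let $e\ge0$ be a random variable. On $[\theta,\theta']$ let
\begin{gather*}
\dd U=\mu\,\dd t+\nu\cdot\dd W,\qquad \dd Y=\mu'\dd t+Z\cdot\dd W,\\
|\mu|+|\mu'|\le L(|U|+|Y|+|Z|)+e,\qquad|\nu|\le L(|U|+|Y|)+e .
\end{gather*}
Suppose that either
\begin{enumerate}
\item[(a)] $\theta'-\theta\le h_L$, and $|Y|\le L|U|+e$ at time $\theta'$; or
\item[(b)] $|Y|\le L|U|+e$ on all of $[\theta,\theta']$.
\end{enumerate}
Then, provided the left side is finite,
\[
\E\Big[\sup_{[\theta,\theta']}(U^2+Y^2)+\int_\theta^{\theta'}|Z|^2\dd t\Big]\le C_L\,\E[U_\theta^2+e^2].
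\]
\end{lem}

\subsection{Parabolic equations}\label{pde}

On a bounded interval, consider
\[
\psi_t+A(u,\psi)\psi_{uu}+A_1(u,\psi,\psi_u)=0\quad(t\le T),\qquad\psi(T,\cdot)=0,
\]
where $A>0$ and $A_1$ are smooth and $A_1$ is a polynomial of degree at most two in $\psi_u$. Besides the maximum and comparison principles, we use the following classical facts \cite[Chapters III--V]{LSU}.
\begin{enumerate}
\item[(P1)] With homogeneous linear Robin or Neumann conditions there is a unique solution. It continues backward in time as long as $\psi$ and $\psi_u$ stay bounded, and it is smooth in the interior. Local bounds on $\psi,\psi_u$ give local H\"older bounds on $\psi_t,\psi_u,\psi_{uu}$ up to the boundary.
\item[(P2)] Let $A=A(u)$, let $A_1$ be affine in $\psi_u$, and prescribe Dirichlet data that vanish at $T$ and have H\"older derivatives. Then the solution exists as long as it stays bounded. It is of class $C^{1,2}$ for $t<T$, and $\psi_u$ is bounded on bounded time intervals. Local bounds on $\psi$ give interior H\"older bounds on $\psi$.
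\end{enumerate}

\section{Formulation}\label{form}

Assumption \ref{A} is in force from now on. Put
\begin{gather*}
\rho=-H_{33}>0,\qquad q=H_{11}>0,\qquad c=H_{13},\qquad\kappa=H_{23}+H_{33}H_{13},\\
a=H_{12}+H_{11}H_{33},\qquad b=H_{22}-2\rho a-q\rho^2,\qquad f(y)=by+\lambda g(y),\qquad F(y)=\int_0^yf .
\end{gather*}
Condition \eqref{R} reads $\kappa=0\ne c$. In the variable $u=x+\rho y$, the equations of \eqref{main} become
\begin{equation}\label{U}
\left\{\begin{aligned}
&\dd u=[au+f(y)+\kappa z]\dd t+(cu+\kappa y)\dd B,\\
&\dd y=-[qu+ay+cz]\dd t+z\,\dd B.
\end{aligned}\right.
\end{equation}
A \emph{trajectory} is a solution of \eqref{U} on a stochastic interval with $\E[\sup(u^2+y^2)+\int z^2\dd t]<\infty$. It is \emph{admissible} if it ends at time $T$ with $y_T=0$. The solutions of \eqref{main} are the admissible trajectories on $[0,T]$ with $u_0=\rho y_0$. The negative of a trajectory is again a trajectory.

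Let $\Gamma_t=\exp((a-c^2/2)t+cB_t)$. For trajectories $(u,y,z)$ and $(u',y',z')$, It\^o's formula gives, up to martingale increments,
\begin{align}
\dd(xy)&=[\lambda yg(y)-Q(\xi)]\dd t,\label{I1}\\
\dd(\Gamma y)&=-q\Gamma u\,\dd t,\label{I2}\\
\dd(uy'-u'y)&=\lambda[g(y)y'-g(y')y]\dd t.\label{I3}
\end{align}
By \eqref{I1}, a solution of \eqref{main} satisfies $\beta\|\xi\|^2\le\lambda\E\int_0^Tyg(y)\dd t$. So it vanishes if $\lambda\le0$, and \emph{we assume $\lambda>0$ from now on}. Since $\lambda yg(y)\le\frac\beta2y^2+C(|y|\wedge1)$, we also get
\begin{equation}\label{small}
\|\xi\|^2\le C\,\E\int_0^T(|y_t|\wedge1)\dd t.
\end{equation}

For $\epsilon\ge0$ define
\[
\cJ_\epsilon[\psi]=\tfrac12\big((cu+\kappa\psi)^2+\epsilon u^2\big)\psi_u+au\psi+F(\psi)+\tfrac12qu^2,\qquad
\cL_\epsilon\psi=\psi_t+\partial_u\cJ_\epsilon[\psi].
\]
With $\sigma=cu+\kappa\psi$, this means
\[
\cL_\epsilon\psi=\psi_t+\tfrac12(\sigma^2+\epsilon u^2)\psi_{uu}+\big[\sigma(c+\kappa\psi_u)+(a+\epsilon)u+f(\psi)\big]\psi_u+a\psi+qu .
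\]
The substitution $y=\psi(t,u)$ in \eqref{U} leads to $z=\sigma\psi_u$ and $\cL_0\psi=0$. We call $\Psi$ a supersolution if $\cL_\epsilon\Psi\le0$.

For the linearization, $\psi=K_\lambda(t)u$ gives the Riccati-type equation
\begin{equation}\label{ric}
-K_\lambda'=P_\lambda(K_\lambda),\quad K_\lambda(T)=0,\qquad
P_\lambda(K)=q+2aK+(b+\lambda)K^2+K(c+\kappa K)^2.
\end{equation}
Let $s_\lambda\in[-\infty,T)$ be its blow-up time. On $(s_\lambda,T)$, $K_\lambda$ is positive, decreasing in $t$ and strictly increasing in $\lambda$. A computation gives $\rho^2P_0(1/\rho)=H_{22}-H_{23}^2/H_{33}<0$. We can therefore fix
\[
\bar K\in(0,1/\rho)\quad\text{with}\quad P_0(\bar K)<0 .
\]
Define $\lambda_1$ and $\lambda_*$ by
\begin{equation}\label{thresholds}
\int_0^{1/\rho}\frac{\dd K}{P_{\lambda_1}(K)}=T,\qquad\int_0^\infty\frac{\dd K}{P_{\lambda_*}(K)}=T,
\end{equation}
where an integral is $+\infty$ if $P_\lambda$ has a zero in its range. Both integrals are infinite at $\lambda=0$. On the range of $\lambda$ where they are finite, they decrease continuously and strictly from $\infty$ to $0$. Hence $0<\lambda_1<\lambda_*<\infty$, and $s_\lambda$ has the sign of $\lambda-\lambda_*$. For $\lambda<\lambda_*$, the number $\rho K_\lambda(0)-1$ has the sign of $\lambda-\lambda_1$. In this range the linearization decouples as $y=K_\lambda u$, so $\lambda_1$ is its only eigenvalue below $\lambda_*$.

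\section{The decoupling field beyond the blow-up time}\label{field}

For small $\delta>0$, put $(\epsilon,\iota)=(0,0)$ if \eqref{R} holds and $(\epsilon,\iota)=(\delta,1)$ otherwise. In both cases $\cL_\epsilon$ is nondegenerate for $u\ge\delta$.

\begin{lem}\label{approx}
There is a classical solution $\phi^\delta\ge0$, on $(-\infty,T]\times[\delta,\infty)$, of
\[
\cL_\epsilon\phi^\delta=0,\qquad\phi^\delta(T,\cdot)=0,\qquad u\phi^\delta_u=\iota\phi^\delta\ \text{ at }u=\delta .
\]
It is nonincreasing in $t$ and nondecreasing in $\lambda$. On bounded time intervals,
\begin{equation}\label{bounds}
0\le u\phi^\delta_u\le\phi^\delta\le\bar Ku+C,
\end{equation}
with $C$ independent of $\delta$.
\end{lem}

\begin{proof}
Let $\psi$ be the solution given by (P1) on $[\delta,R]$, with $\psi_u=0$ at $u=R$. Since $\cL_\epsilon0=qu\ge0$, we have $\psi\ge0$. Differentiating in $u$, we see that $\psi_u$ solves a linear parabolic equation with source $q>0$ and nonnegative boundary values. Thus $\psi_u\ge0$.

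The function $\Lambda\psi(t,u/\Lambda)$ solves the equation with $g$ replaced by $\Lambda g(\cdot/\Lambda)$. Differentiating at $\Lambda=1$ shows that $\psi-u\psi_u$ solves the linearized equation with source $\lambda(g(\psi)-\psi g'(\psi))\psi_u\ge0$. Its boundary values are $(1-\iota)\psi$ and $\psi$. Hence $u\psi_u\le\psi$. By comparison, $\psi$ is nonincreasing in $t$ and nondecreasing in $\lambda$ and $R$.

For upper bounds we use
\begin{equation}\label{barrier}
\Psi=K(t)\chi(u)+p(t),\qquad\chi(u)=u+(1-\iota)\delta^2/u,\qquad K,p\ge0 .
\end{equation}
We have $u\Psi_u\le\iota\Psi$ at $\delta$ and $\Psi_u\ge0$ at $R$. So $\psi\le\Psi$ whenever $\cL_\epsilon\Psi\le0$. Suppose that $K\le N$ and that $g(y)\le\gamma y+\gamma'$ for $y\ge0$, with $\gamma\in[0,1]$ and $\gamma'\ge0$. Substitution gives
\begin{equation}\label{barest}
\partial_u\cJ_\epsilon[\Psi]\le\big(P_{\lambda\gamma}(K)+\epsilon K\big)u+C_N(p+\gamma'+\delta).
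\end{equation}
(When $\iota=0$, use $\kappa=0$ and $\delta^2/u\le\delta$.) Take $K=\bar K$, with $\gamma$ and $\delta$ so small that the coefficient of $u$ is negative. Let $p'=-C_N(p+\gamma'+1)$ and $p(T)=0$. This proves \eqref{bounds} for $\psi$, so $\psi$ exists for all $t\le T$. Now let $R\to\infty$ and use (P1).
\end{proof}

By \eqref{bounds}, $\phi_u^\delta$ and $\cJ_\epsilon[\phi^\delta]$ are locally bounded, uniformly in $\delta$. Integrating the equation over $[u,u+h]$ gives, locally,
\[
|\phi^\delta(t,u)-\phi^\delta(t',u)|\le C(h+|t-t'|/h).
\]
Hence, along a sequence $\delta_n\to0$, the $\phi^{\delta_n}$ converge locally uniformly on $(-\infty,T]\times(0,\infty)$ to a continuous function $\phi=\phi_\lambda$. We fix this sequence. The limit is nonincreasing in $t$, satisfies \eqref{bounds}, and solves $\cL_0\phi=0$ in distributions. As a function of $(T-t,u)$, it does not depend on $T$. Set
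\[
\phi(t,0)=0,\qquad\phi(t,-u)=-\phi(t,u),\qquad\alpha(t)=\phi(t,0+).
\]

\begin{lem}\label{origin}
\begin{enumerate}
\item[(1)] As $u\downarrow0$, the ratio $\phi(t,u)/u$ increases to $K_\lambda(t)$ if $t>s_\lambda$, and to $+\infty$ if $t\le s_\lambda$.
\item[(2)] If $\kappa\ne0$, then $\phi$ is continuous on $[0,T]\times\R$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By \eqref{bounds}, the monotone limit $k(t)\in[0,\infty]$ exists. It is nonincreasing in $t$. In \eqref{barest} take $\gamma=1$ and $\gamma'=0$, and let
\[
-K'=P_\lambda(K)+\epsilon K,\qquad -p'=C_N(p+\delta),\qquad K(T)=p(T)=0 .
\]
Letting $\delta\to0$ gives $k\le K_\lambda$ on $(s_\lambda,T]$.

Suppose $k(t_1)<\infty$. On $[t_1,T]$, the functions $\Lambda\phi(t,u/\Lambda)$ are uniformly Lipschitz in $u$ and increase to $k(t)u$ as $\Lambda\to\infty$. Also $\Lambda g(y/\Lambda)\to y$. Passing to the limit in distributions, we get $-k'=P_\lambda(k)$ on $(t_1,T)$. Thus $K_\lambda=k\le k(t_1)$ there, and $t_1>s_\lambda$. This proves both claims.

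(2) For $\Psi=Nu^{1/4}$ we have, as $u\to0$, uniformly in $N\ge1$ and $\epsilon\le1$,
\[
\cL_\epsilon\Psi=\big(-\tfrac3{32}+\tfrac1{16}+o(1)\big)\kappa^2\Psi^3u^{-2}.
\]
So $\Psi$ is a supersolution on an interval $(0,u_1]$ independent of $N$, and $u\Psi_u\le\Psi$. For large $N$, it dominates every $\phi^\delta$ on $[0,T]\times\{u_1\}$. Hence $\phi\le Nu^{1/4}$ on $[0,T]\times(0,u_1]$.
\end{proof}

Let $\theta\le T$ be a stopping time and $\bar u\in L^2(\mathscr F_\theta)$. A \emph{graph solution from $(\theta,\bar u)$} is a trajectory on $[\theta,T]$ with $u_\theta=\bar u$ and $y_t=\phi(t,u_t)$, which vanishes after the first zero of $u$. It is admissible.

Two trajectories with the same initial value $\bar u$, both satisfying $y=\phi(t,u)$ while $u\ne0$, agree until $u$ vanishes. This follows from Lemma \ref{stab}(b) and localization, since $\phi$ is locally Lipschitz in $u\neq0$. We refer to this as \emph{uniqueness on the graph}.

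When $b+\lambda>0$, let $m\in(0,\infty]$ be the unique positive zero of $f$, with $m=\infty$ if there is none. Then $f>0$ on $(0,m)$ and $f<0$ on $(m,\infty)$.

\begin{prop}\label{graph}
Let $t_1\in[0,T)$, and assume one of the following:
\[
\text{\rm(A)}\ \kappa\ne0;\qquad\text{\rm(B)}\ t_1\ge s_\lambda;\qquad
\text{\rm(C)}\ \kappa=0,\ b+\lambda>0,\ \text{and }\alpha<m\text{ on }(t_1,T].
\]
Then a graph solution exists from every $(\theta,\bar u)$ with $\theta\ge t_1$. In cases {\rm(B)} and {\rm(C)}, $u$ never vanishes on the event $\{\bar u\ne0\}$.
\end{prop}

\begin{proof}
By symmetry we work on the event $\{\bar u>0\}$.

\textbf{Step 1: a local solution.} Write $\phi^n=\phi^{\delta_n}$. On an extension of the probability space, take Brownian motions $W^1,W^2,\dots$, independent of $B$ and of each other. Starting from $(\theta,\bar u)$, solve
\[
\dd u^n=[au^n+f(y^n)+\kappa z^n]\dd t+(cu^n+\kappa y^n)\dd B+\sqrt{\epsilon_n}\,u^n\dd W^n,
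\]
where $y^n=\phi^n(t,u^n)$ and $z^n=(cu^n+\kappa y^n)\phi^n_u(t,u^n)$. The coefficients are locally Lipschitz, so $u^n$ is defined until it leaves $(\delta_n,\infty)$. By It\^o's formula,
\[
\dd y^n=-[qu^n+ay^n+cz^n+\epsilon_nu^n\phi_u^n]\dd t+z^n\dd B+\sqrt{\epsilon_n}\,u^n\phi^n_u\dd W^n .
\]
Compare the indices $n$ and $n'$ until one of $u^n,u^{n'}$ leaves $(1/k,k)$. Lemma \ref{stab}(b) applies with $L$ depending only on $k$, and with
\[
e=C_k\Big(\sqrt{\epsilon_n}+\sqrt{\epsilon_{n'}}+\sup_{[0,T]\times[1/k,k]}|\phi^n-\phi^{n'}|\Big)\longrightarrow0 .
\]
Pass to a subsequence along which, for every $k$, the differences of consecutive terms are almost surely summable, uniformly for $u,y$ and in $L^2(\dd t)$ for $z$. The limit $(u,y,z)$ solves \eqref{U} up to the exit time $\theta_k\le T$ of $u$ from $(1/k,k)$, for every $k$. It satisfies
\begin{equation}\label{zb}
y=\phi(t,u),\qquad|z|\le|cu+\kappa y|\,y/u .
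\end{equation}
For every $n_0$, the limit is adapted to $\mathscr F_t\vee\sigma(W^n:n\ge n_0)$. By independence and the zero-one law, it is $\mathbb F$-adapted.

\textbf{Step 2: integrability.} Since $0\le y\le\bar Ku+C$ and $\rho\bar K<1$, the product $xy=(u-\rho y)y$ is bounded below. Identity \eqref{I1} and $\lambda yg(y)\le\frac\beta2y^2+C$ give
\[
\E\int_\theta^{\theta_k}|\xi|^2\dd t\le C(1+\E\bar u^2),
\]
uniformly in $k$. So $(u,y,z)$ extends to a trajectory on $[\theta,\zeta]$, where $\zeta=\lim\theta_k$. Either $u_\zeta=0$, or $\zeta=T$ and $u$ stays positive.

\textbf{Step 3: the event $\{u_\zeta=0\}$.} In case (A), Lemma \ref{origin}(2) gives $y_\zeta=0$, and we continue by zero. In the other cases, note that $\zeta>t_1$ on this event. In case (B), $y/u$ and $z/u$ are bounded near $\zeta$, by Lemma \ref{origin}(1) and \eqref{zb}. So $\log u$ has a finite limit at $\zeta$. In case (C), we use the identity
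\begin{equation}\label{ode}
\frac{\dd}{\dd t}\frac u\Gamma=\frac{f(y)}\Gamma\qquad(\text{valid when }\kappa=0).
\end{equation}
We have $0\le y<m$ near $\zeta$, so $u/\Gamma$ is nondecreasing there. In both cases the event is null.
\end{proof}

\section{The eigenvalues up to $\lambda_*$}\label{low}

We say that $\phi$ is \emph{exact after $t_1$} if (B) or (C) holds and every admissible trajectory satisfies $y_t=\phi(t,u_t)$ whenever $t>t_1$ and $u_t\ne0$. Here it suffices to consider trajectories on deterministic intervals.

\begin{lem}\label{count}
Let $\phi$ be exact after $t_1$.
\begin{enumerate}
\item[(1)] An admissible trajectory with $u_{t_1}=y_{t_1}=0$ vanishes on $[t_1,T]$.
\item[(2)] Let $t_1=0$. The equation $\rho\phi(0,u)=u$ has one positive root $u^*(\lambda)$ if $\lambda>\lambda_1$, and none otherwise. The nonzero solutions of \eqref{main} are exactly the graph solutions from $(0,\pm u^*(\lambda))$. For them, $\pm y>0$ on $[0,T)$.
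\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $\zeta=T\wedge\inf\{t\ge t_1:u_t\ne0\}$. On $[t_1,\zeta]$, the martingale part and the drift of $u$ vanish. Thus $y=0$ there if $\kappa\ne0$, and $f(y)=0$ there if $\kappa=0$. The zeros of $f$ are isolated, so $y_\zeta=0$ in both cases.

After any rational time at which $u\ne0$, the trajectory is a graph solution and $u$ keeps its sign. So $u$ has a constant sign $\varsigma$ on $(\zeta,T]$. Since $\mathbb F$ is right-continuous, $\varsigma$ is $\mathscr F_\zeta$-measurable. By \eqref{I2},
\[
0=\varsigma\,\Gamma_\zeta y_\zeta=q\,\E\Big[\int_\zeta^T\Gamma|u|\dd t\,\Big|\,\mathscr F_\zeta\Big].
\]
Hence $u=0$, and then $y=z=0$.

(2) By (1), a nonzero solution has $u_0\ne0$. By continuity, $y_0=\phi(0,u_0)$, so $|u_0|$ is a root. By uniqueness on the graph, the solution is the graph solution. Conversely, every root gives a solution, and the sign of $y$ follows from \eqref{I2}.

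Suppose $0<u_0<u_0'$ are two roots. Their graph solutions cannot cross, so $u\le u'$ and $0\le y\le y'$. The drift in \eqref{I3} is then nonnegative, and it is positive near $t=0$. But $uy'-u'y$ vanishes at both $0$ and $T$, a contradiction. So there is at most one positive root.

Finally, $\rho\phi(0,u)/u$ is continuous and nonincreasing, with limit at most $\rho\bar K<1$ at infinity. By Lemma \ref{origin}, its limit at $0$ exceeds $1$ exactly when $\lambda>\lambda_1$. If $\lambda\le\lambda_1$ and there were a root, every smaller positive number would also be a root, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(i) and (ii)]
Let $0<\lambda\le\lambda_*$. Then $s_\lambda\le0$, so (B) holds with $t_1=0$. For $t'>0$, the function $\phi$ is $K_\lambda(t')$-Lipschitz in $u$ on $[t',T]\times\R$.

Suppose an admissible trajectory satisfies $y=\phi(t_2,u)$ at a time $t_2$, as it does for $t_2=T$. Take $t\geq t'$ with $0\le t_2-t\le h_L$. Compare the trajectory on $[t,t_2]$ with the graph solution from $(t,u_t)$. By Lemma \ref{stab}(a) they coincide, so $y_t=\phi(t,u_t)$. By backward induction, $\phi$ is exact after $0$. Now apply Lemma \ref{count}.
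\end{proof}

\section{Rigidity under Peng's condition}\label{rigid}

In this section $\kappa=0\neq c$ and $b+\lambda>0$. The last inequality holds whenever $\lambda>\lambda_*$, since otherwise \eqref{ric} cannot blow up. Now
\[
\cL_0\psi=\psi_t+\tfrac12c^2u^2\psi_{uu}+[(a+c^2)u+f(\psi)]\psi_u+a\psi+qu .
\]
The function $\alpha$ is nonincreasing and upper semicontinuous, and it vanishes on $(s_\lambda,T]$. Hence $\{\alpha\ge m\}=(-\infty,t^*]$ for some $t^*\in[-\infty,s_\lambda]$. Define
\[
T^*(\lambda)=T-t^*.
\]
This number does not depend on $T$.

\begin{lem}\label{comp}
Let $J$ be a closed interval. Let $\Psi$ be continuous on $[t_1,t_2]\times J$ and Lipschitz in $u$. Suppose finitely many nonzero points divide $J$ into closed pieces, on each of which $\Psi$ is $C^{1,2}$ with $\cL_0\Psi\le0$ for $t<t_2$. Suppose $\Psi_u$ does not jump upward at these points.

Let a trajectory on $[t_1,t_2]$ satisfy $y_t\le\Psi(t,u_t)$ when $u_t\in\partial J$, and also when $t=t_2$ and $u_t\in J$. Then it does so whenever $u_t\in J$. The same holds with all inequalities reversed.
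\end{lem}

\begin{proof}
Put $Y=y-\Psi(t,u)$ and $Z=z-cu\Psi_u$. While $u$ is inside $J$, the It\^o--Tanaka formula gives
\[
\dd Y=-(\cL_0\Psi+\mu Y+cZ)\dd t+Z\dd B+\dd A,\qquad\mu=a+\Psi_u\frac{f(y)-f(\Psi)}{y-\Psi}.
\]
Here $\mu$ is bounded, and the local time term $A$ is nondecreasing. So $Y\exp(\int(\mu-c^2/2)\dd t+cB)$ is a local submartingale with integrable supremum. Stop it when $u$ reaches $\partial J$ or $t=t_2$.
\end{proof}

\begin{prop}\label{rig}
Every admissible trajectory satisfies, for $t>t^*$,
\[
y_t=\phi(t,u_t)\ \text{ if }u_t\ne0,\qquad|y_t|\le\alpha(t)\ \text{ if }u_t=0 .
\]
\end{prop}

\begin{proof}
Let $\delta=\delta_n$ and $M(t)=\phi^\delta(t,\delta)$.

\textbf{Step 1: an upper barrier.} The derivative $\phi^\delta_u$ is nonnegative and vanishes at $u=\delta$. So $\phi^\delta_{uu}(t,\delta)\ge0$, and the equation gives
\begin{equation}\label{M}
M'+aM+q\delta\le0.
\end{equation}
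Therefore $\phi^\delta(t,u\vee\delta)$ is a $C^1$ supersolution on the whole line. It is Lipschitz in $u$ by \eqref{bounds}. Applying Lemma \ref{comp} to the trajectory and to its negative, we obtain
\begin{equation}\label{up}
y_t\le\phi^\delta(t,u_t\vee\delta),\qquad\qquad y_t\ge-M(t)\ \text{ if }u_t\ge-\delta .
\end{equation}
Since $\limsup_{\delta\to0}M(t)\le\alpha(t)$, the claim for $u_t=0$ follows.

\textbf{Step 2: a lower barrier.} Let $\psi$ solve $\cL_0\psi=0$ on $[\delta,1/\delta]$, with $\psi(T,\cdot)=0$ and $\psi=-M$ at both ends. By \eqref{M}, $\cL_0(-M)\ge0$ on this interval. Comparison gives $-M\le\psi\le\phi^\delta$, so $\psi$ exists for all $t\le T$ by (P2). As $M\le\phi^\delta$, we have
\begin{equation}\label{abs}
|\psi|\le\phi^\delta .
\end{equation}
By \eqref{up} and Lemma \ref{comp},
\begin{equation}\label{sand}
\psi(t,u_t)\le y_t\le\phi^\delta(t,u_t)\qquad\text{whenever }\delta\le u_t\le1/\delta .
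\end{equation}

\textbf{Step 3: the barriers merge.} Fix $t_1>t^*$, and choose $u_1>0$ with $\phi(t_1,u_1)<m$. By monotonicity, $\phi^\delta<m$ on $[t_1,T]\times[\delta,2\delta]$ for small $\delta$. The function $F$ is even, and it increases on $[0,m)$. So \eqref{abs} yields the key inequality
\begin{equation}\label{flux}
S:=F(\phi^\delta)-F(\psi)\ge0\qquad\text{on }[t_1,T]\times[\delta,2\delta].
\end{equation}
Let $D=\phi^\delta-\psi$. Then $0\le D\le C(1+u)$, $|S|\le C(1+u)D$, $D(T,\cdot)=0$, and
\[
D_t+\partial_u\big(\tfrac12c^2u^2D_u+auD+S\big)=0 .
\]
Take a smooth nondecreasing $\vartheta$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
\[
w(u)=\vartheta(u/\delta)\,\big(1-\vartheta(2\delta u)\big)\,(1+u^2)^{-2}.
\]
Integration by parts gives
\[
-\frac{\dd}{\dd t}\int wD\,\dd u=\int\Big(\big[\tfrac12c^2(u^2w')'-auw'\big]D-w'S\Big)\dd u .
\]
We split the last integral into three parts.
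\begin{itemize}
\item On $[2\delta,1/(2\delta)]$, the integrand is at most $CwD$.
\item On $[1/(2\delta),1/\delta]$, it is $O(\delta^3)$.
\item On $[\delta,2\delta]$, it is bounded except for the term $-\delta^{-1}\vartheta'(u/\delta)(1+u^2)^{-2}S$. By \eqref{flux}, this term is nonpositive.
\end{itemize}
Gronwall's lemma gives $\int wD\,\dd u\le C\delta$ on $[t_1,T]$. By \eqref{abs} and (P2), the functions $\psi$ are locally equicontinuous for $t<T$ and $u>0$. Hence $\psi\to\phi$ locally uniformly on $[t_1,T)\times(0,\infty)$. Letting $\delta\to0$ in \eqref{sand} proves the claim for $u_t>0$. The case $u_t<0$ is symmetric.
\end{proof}

Thus $\phi$ is exact after $t^*\vee0$. It remains to decide when $t^*$ is finite, and what happens before $t^*$.

Suppose $a>0$. Then $b<0$, so $m<\infty$ and $F\le F(m)$ on $\R$. Given $\eta>0$, let $k=-f(m+\eta)/(m+\eta)>0$. For $d\ge0$, the function
\begin{equation}\label{line}
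\Psi=m+\eta+L(u+d),\qquad u\ge-d,
\end{equation}
satisfies $f(\Psi)\le-k\Psi$ and $Lu\le\Psi$. Hence $\cL_0\Psi\le(2a+c^2+q/L-kL)\Psi\le0$ for a large $L=L_\eta$, which does not depend on $d$. Apply Lemma \ref{comp} on $J=[0,\infty)$ with $d=0$, using Proposition \ref{rig} for $u\le0$. Every admissible trajectory then satisfies
\begin{equation}\label{lin}
y_t\le m+\eta+L_\eta u_t^+\qquad(t>t^*,\ a>0).
\end{equation}

\begin{lem}\label{Tstar}
$T^*(\lambda)=\infty$ if and only if $a\le0$.
\end{lem}

\begin{proof}
Let $a\le0$. We may assume $m<\infty$. Let $\ell$ be the Lipschitz constant of $f$, and define
\[
-K'=c^2K+q,\quad K(T)=0,\qquad E(t)=m\exp\Big(-\ell\int_t^TK\Big).
\]
Use \eqref{barrier} with $p=m-E$. Then $f(\Psi)\le\ell E$ and $0\le\Psi_u\le K$, so
\[
\cL_0\Psi\le K'\chi-E'+(c^2K+q)u+\ell EK\le0 .
\]
Hence $\alpha\le m-E<m$ at all times, and $t^*=-\infty$.

Now let $a>0$ and suppose $t^*=-\infty$. Then graph solutions exist and stay positive, whatever the horizon. Applying \eqref{I2} to them gives $\alpha(t)\ge e^{a(t'-t)}\alpha(t')$ for $t<t'$. Since $\alpha<m<\infty$, letting $t\to-\infty$ forces $\alpha\equiv0$. By \eqref{bounds}, $\cJ_0[\phi]\to0$ as $u\downarrow0$, boundedly on bounded time intervals.

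Choose $\eta>0$ with $F(m+2\eta)>0$. Applying \eqref{lin} to graph solutions shows that $\phi(t,u)\le m+2\eta$ for $0<u\le\eta/L_\eta$ and all $t$. In particular $F(\phi)\ge0$ there. Integrating the equation, we get for almost every $u_1\le\eta/L_\eta$
\[
(m+2\eta)u_1\ge\int_0^{u_1}\phi(t,u)\dd u=\int_t^T\cJ_0[\phi](t',u_1)\dd t'\ge\tfrac12qu_1^2(T-t).
\]
This fails as $t\to-\infty$.
\end{proof}

\begin{lem}\label{none}
If $t^*>0$, then \eqref{main} has only the zero solution.
\end{lem}

\begin{proof}
By Lemma \ref{Tstar}, $a>0$. Consider a solution. By continuity, \eqref{lin} holds at $t^*$. Likewise $y_{t^*}=\phi(t^*,u_{t^*})\le-m$ if $u_{t^*}<0$. We carry these bounds backward with a stationary barrier $\Psi$.

Fix $\eta>0$ and a small $d_0>0$. Put $\Psi=-m$ for $u\le-d_0$. There $\cL_0\Psi=-am+qu<0$. For $u>-d_0$, continue $\Psi$ with constant flux, that is, by
\[
\tfrac12c^2u^2\Psi'=F(m)-F(\Psi)+a(d_0m+|u|\Psi)+\tfrac12q(d_0^2-u^2).
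\]
The right side vanishes at $(-d_0,-m)$, so the junction is $C^1$. For $-d_0<u<0$ and $\Psi\ge-m$, the right side is at least $F(m)-F(\Psi)+am(d_0-|u|)>0$. So $\Psi$ increases. Since $u^{-2}$ is not integrable at $0$, it reaches $m+\eta$ at some point $-d<0$. At this point
\[
\Psi'\ge\frac{2\big(F(m)-F(m+\eta)\big)}{c^2d_0^2}\ge L_\eta
\]
if $d_0$ is small. For $u\ge-d$, define $\Psi$ by \eqref{line}.

Lemma \ref{comp} applies to $\Psi$ on $[0,t^*]\times\R$. Let $d_0\to0$ and use symmetry. For $t\le t^*$ we obtain
\begin{equation}\label{sat}
y_t\le-m\ \text{ if }u_t<0,\qquad y_t\ge m\ \text{ if }u_t>0,\qquad y_t\le m+\eta+L_\eta u_t^+ .
\end{equation}
Thus $uf(y)\le0$. By \eqref{ode}, $|u|/\Gamma$ is nonincreasing on $[0,t^*]$.

Suppose $u_0>0$. Then $0\le u_t\le u_0\Gamma_t$ on $[0,t^*]$. Moreover $y\ge m$ there. Before the first zero of $u$, this is \eqref{sat}. After it, $u=0$, so $f(y)=0$, and $y=m$ by continuity. Now \eqref{I2} gives $y_t\ge me^{at^*/2}$ at $t=t^*/2$. Choose $\eta$ with $m+2\eta<me^{at^*/2}$. Since $c\ne0$, the event $\{L_\eta u_0\Gamma_t<\eta\}$ has positive probability. On this event \eqref{sat} is violated.

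So $u_0\le0$, and by symmetry $u_0=0$. Then $u=0$ and $f(y)=0$ on $[0,t^*]$. As $y_0=0$, also $y=0$ there. Lemma \ref{count}(1), with $t_1=t^*$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(iii)]
If $T\le T^*(\lambda)$, then $t^*\le0$. So $\phi$ is exact after $0$, and Lemma \ref{count}(2) applies. If $T>T^*(\lambda)$, use Lemma \ref{none}. The last assertion is Lemma \ref{Tstar}.
\end{proof}

\section{Flexibility in the remaining cases}\label{flex}

We prove Theorem \ref{T2}(iv). Since $\lambda>\lambda_*$, we have $s:=s_\lambda>0$. Fix any $t_0\in(0,s)$. We are given a trajectory on $[0,\theta]$, with $\theta\le t_0$, $u_0=\rho y_0$ and $|u|+|y|\le(1+\rho)r$. We must extend it to a small admissible trajectory.

\subsection{The case $\kappa\ne0$}

We first steer the trajectory onto the graph of $\phi$. By symmetry, it suffices to do this on the event $\{y_\theta>\phi(\theta,u_\theta)\}$. Let $v=y+cu/\kappa$. For a small $\mu>0$, use after time $\theta$ the feedback
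\[
z=\mu\kappa-cv .
\]
Then \eqref{U} becomes
\[
\dd u=(\mu\kappa^2+\ell_1)\dd t+\kappa v\,\dd B,\qquad\dd v=\ell_2\dd t+\mu\kappa\,\dd B,
\]
where $\ell_1=au+f(y)-\kappa cv$ and $\ell_2=-qu-ay+\frac c\kappa(au+f(y))$. Both are bounded by $C(|u|+|v|)$, with $C$ independent of $\mu$. The process $N=u-v^2/(2\mu)$ has no martingale part:
\[
\frac{\dd N}{\dd t}=\frac{\mu\kappa^2}2+\ell_1-\frac{v\ell_2}\mu .
\]
Fix $\eta\in(0,1)$, independent of $\mu$, so small that
\[
\mu\kappa^2/4\le\dd N/\dd t\le\mu\kappa^2\qquad\text{in the box }|u|,|v|\le\eta\mu .
\]
Fix $h\in(0,s-t_0]$ with $h\kappa^2\le\eta^2/4$, and put $\eta'=h\kappa^2/16$. Choose $r$ so small that $|u|,|v|\le\eta'\mu$ on $[0,\theta]$. Then $|N_\theta|\le2\eta'\mu$.

Let $\theta'$ be the minimum of $\theta+h$ and the first time at which the boundary of the box is reached. On $[\theta,\theta']$,
\[
-2\eta'\mu\le u=N+\frac{v^2}{2\mu}\le\Big(2\eta'+h\kappa^2+\frac{\eta^2}2\Big)\mu<\eta\mu .
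\]
So at time $\theta'$ there are two possibilities. Either $|v|=\eta\mu$, and then $u\ge(\eta^2/2-2\eta')\mu$. Or $\theta'=\theta+h$, and then $u\ge N\ge(h\kappa^2/4-2\eta')\mu$. In both cases $u_{\theta'}\ge2\eta'\mu$.

In the box, $|y|\le C_1\mu$ with $C_1=1+|c/\kappa|$. Since $\theta'\le s$, Lemma \ref{origin}(1) shows that for small $\mu$
\[
\phi(\theta',u_{\theta'})\ge\phi(s,2\eta'\mu)>C_1\mu\ge y_{\theta'} .
\]
By Lemma \ref{origin}(2), the process $y-\phi(t,u)$ is continuous. It therefore vanishes at a first time $\theta''\in[\theta,\theta']$. From then on, follow the graph solution from $(\theta'',u_{\theta''})$, given by Proposition \ref{graph}(A). This yields a solution of \eqref{main}.

It remains to bound the norm. Up to $\theta''$ we have $|y|\le C_1\mu$. Afterwards $u$ and $y$ have a common fixed sign, so $\Gamma|y|$ is a supermartingale by \eqref{I2}. Thus $\E[\Gamma_t|y_t|]\le C\mu$ for all $t$, and
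\[
\E(|y_t|\wedge1)\le\E|y_t|^{1/2}\le\big(\E[\Gamma_t|y_t|]\;\E\Gamma_t^{-1}\big)^{1/2}\le C\sqrt\mu .
\]
By \eqref{small}, $\|\xi\|\le\varepsilon$ if $\mu$ is small.\qed

\subsection{The case $\kappa=c=0$}

With $z=0$, system \eqref{U} is the ordinary differential equation
\[
\dot u=au+f(y),\qquad\dot y=-qu-ay.
\]
Let $(U,Y)(t,\gamma)$ be its solution with value $(\gamma,0)$ at $T$. As $\gamma\to0$, $(U,Y)/\gamma$ converges in $C^1[0,T]$ to the corresponding solution $(U_0,Y_0)$ of the linearized equation.

On $(s,T]$ we have $K_\lambda=Y_0/U_0$. So $U_0(s)=0$ and $Y_0>0$ on $[s,T)$. Blow-up requires $b+\lambda>0$, so $\dot U_0(s)>0$. Since also $\dot Y_0(T)=-q<0$, there is $s'\in(t_0,s)$ such that $Y(\cdot,\gamma)>0$ on $[s',T)$ for all small $\gamma>0$.

Fix such a small value $\gamma_2$. The function $UY_0-U_0Y$ vanishes at $T$, and on $(s,T)$ its derivative is $\lambda(g(Y)-Y)Y_0<0$. Hence $U(s,\gamma_2)>0$. Choose $t_1\in(s',s)$ with $U(t_1,\gamma_2)>0>U_0(t_1)$. Then choose $\gamma_1\in(0,\gamma_2)$ with $U(t_1,\gamma_1)<0$. There are constants $0<r_1<r_2\le C\gamma_2$ such that, for small $h>0$ and $t\in[t_1,t_1+h]$,
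\[
U(t,\gamma_1)<-r_1,\qquad U(t,\gamma_2)>r_1,\qquad r_1<Y(t,\gamma)<r_2\quad(\gamma_1\le\gamma\le\gamma_2).
\]

Take $z=0$ on $[\theta,t_1]$. If $r$ is small, then $|u|,|y|\le r_1/2$ up to $t_1$. Next take $z_t=(t_1+h-t)^{-1/2}$ until the first time $\theta'$ at which $|y|=r_2$. Since $\dot u=au+f(y)$, we have $|u|<r_1$ until then, provided $h$ is small. So the martingale $\int_{t_1}z\,\dd B$ is bounded up to $\theta'$. It follows that $\theta'<t_1+h$ almost surely and $\E\int_{t_1}^{\theta'}z^2\dd t<\infty$.

On the event $\{y_{\theta'}=r_2\}$, consider the map
\[
(t,\gamma)\mapsto\big(y_t-Y(t,\gamma),\ U(t,\gamma)-u_t\big)\qquad\text{on }[t_1,\theta']\times[\gamma_1,\gamma_2].
\]
Its first component is negative at $t=t_1$ and positive at $t=\theta'$. Its second component is negative at $\gamma_1$ and positive at $\gamma_2$. By the Poincar\'e--Miranda theorem, the map has a zero. The event $\{y_{\theta'}=-r_2\}$ is symmetric.

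So there is a first time $\theta''\in[t_1,\theta']$ at which $(u,y)=\pm(U,Y)(t,\gamma)$ for some $\gamma\in[\gamma_1,\gamma_2]$. It is the hitting time of a closed set, hence a stopping time. Reset $z=0$ after $\theta''$. Then $y_T=0$, and $|y|\le C\gamma_2$ on $[0,T]$. By \eqref{small}, $\|\xi\|\le\varepsilon$ if $\gamma_2$ is small.\qed

\section{The set of bifurcation points}\label{bif}

\begin{proof}[Proof of Theorem \ref{T1}]
By Theorem \ref{T2}(i), there is no bifurcation point below $\lambda_1$. If \eqref{R} fails, Theorem \ref{T2}(iv) shows that every $\lambda>\lambda_*$ is a bifurcation point. The set of such points is closed, so it then contains $\lambda_*$. Two steps remain.

\textbf{Step 1: no other point above $\lambda_1$.} Let $\lambda_0>\lambda_1$, and assume that \eqref{R} holds or $\lambda_0<\lambda_*$. Choose $\lambda'\in(\lambda_1,\lambda_0\wedge\lambda_*)$. By Section \ref{low}, every subsequential limit of $\phi^\delta_{\lambda'}$ is exact after $0$. The graph solutions of one limit therefore lie on the graph of any other, so all limits agree for $t\in[0,T]$. Lemma \ref{approx} now gives $\phi_\lambda(0,u)\ge\phi_{\lambda'}(0,u)$ for $u>0$ and $\lambda\ge\lambda'$.

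For $\lambda$ near $\lambda_0$, Lemmas \ref{count} and \ref{none} show that any nonzero solution has
\[
\rho|y_0|=u^*(\lambda)\ge u^*(\lambda')>0 .
\]
The backward equation gives $|y_0|\le C\|\xi\|$. So $\lambda_0$ is not a bifurcation point.

\textbf{Step 2: $\lambda_1$ is a bifurcation point.} Fix $\lambda'\in(\lambda_1,\lambda_*)$. For $\lambda\in[\lambda_1,\lambda']$ and $t\in[0,T]$, the functions $\phi_\lambda(t,\cdot)$ are $K_{\lambda'}(0)$-Lipschitz. By Lemma \ref{stab}(b), a graph solution from a deterministic point $(t,\bar u)$ satisfies
\begin{equation}\label{size}
\E\Big[\sup(u^2+y^2)+\int z^2\dd t\Big]\le C\bar u^2 .
\end{equation}
Suppose $|\phi_\lambda-\phi_{\lambda_1}|(t_2,u)\le\eta|u|$ for all $u$, and let $0\le t_2-t\le h_L$. Apply Lemma \ref{stab}(a) to the two graph solutions from $(t,\bar u)$, with $e=C(\eta+\lambda-\lambda_1)\sup|u|$. We get the same bound at time $t$, with $C(\eta+\lambda-\lambda_1)$ in place of $\eta$. By backward induction,
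\[
|\phi_\lambda-\phi_{\lambda_1}|(0,u)\le C(\lambda-\lambda_1)|u|.
\]
Since $\rho\phi_{\lambda_1}(0,u)<u$ for all $u>0$, it follows that $u^*(\lambda)\to0$ as $\lambda\downarrow\lambda_1$. By \eqref{size}, the corresponding solutions tend to zero.
\end{proof}

\section{Examples illustrating the dichotomy}\label{ex}

Let $g$ be as in Assumption \ref{A}. For $c\in\R$, take
\[
H=\begin{bmatrix}1&-c^2/2&c\\-c^2/2&-1-c^2&c\\c&c&-1\end{bmatrix}.
\]
Then $Q=x^2+y^2+(z-cy)^2$, $\kappa=0$, $a<0$ and $P_\lambda(K)=1-2K+\lambda K^2$. Put $\omega_n=(2n-1)\pi/(2T)$. The linearization has the eigenvalues $\lambda_n=1+\omega_n^2$, with eigenfunctions
\[
(x_t,y_t)=e^{cB_t-c^2t}\,(\omega_n\sin\omega_nt,\ \cos\omega_nt),\qquad z_t=cy_t .
\]
Also $\lambda_*=1+\omega_*^2$, where $\omega_*$ is the root of $\tan(\omega T)=-\omega$ in $(\pi/(2T),\pi/T)$. None of these numbers depends on $c$.

For $c\ne0$, the nonlinear problem has exactly two nonzero solutions for every $\lambda>\lambda_1$, and $\lambda_1$ is its only bifurcation point. For $c=0$, every $\lambda\ge\lambda_*$ is a bifurcation point as well. So the eigenvalues of the linearization do not determine the bifurcation points.

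As a second example, take
\[
H=\begin{bmatrix}3&0&1\\0&-4&\tau\\1&\tau&-2\end{bmatrix},\qquad\tau^2<8 .
\]
The value $\tau=2$ gives the matrix of \cite[Section 8]{JW2}. For this value \eqref{R} holds and $a=-6$, so there are exactly two nonzero solutions for every $\lambda>\lambda_1$. For any other $\tau$, however close to $2$, there are uncountably many once $\lambda>\lambda_*$.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{stab}]
Let $\theta'-\theta\le h\le1$, and put
\[
\mathcal U=\E\sup U^2,\qquad\mathcal Y=\E\Big[\sup Y^2+\int|Z|^2\dd t\Big].
\]
Constants below depend only on $L$. The standard estimate for backward equations gives
\[
\mathcal Y\le C\,\E\Big[Y_{\theta'}^2+\int(U^2+e^2)\dd t\Big]\le C(\mathcal U+\E e^2).
\]
The process $Z$ enters only the drift of $U$, and $(\int|Z|\dd t)^2\le h\int|Z|^2\dd t$. So Doob's inequality gives
\[
\mathcal U\le C\,\E[U_\theta^2+e^2]+Ch(\mathcal U+\mathcal Y).
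\]
For small $h$, these two inequalities prove (a). For (b), apply (a) successively on the intervals $[(\theta+jh_L)\wedge\theta',\,(\theta+(j+1)h_L)\wedge\theta']$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BO} H. Brezis and L. Oswald, Remarks on sublinear elliptic equations, Nonlinear Anal. 10 (1986), 55--64.

\bibitem{CD} R. Carmona and F. Delarue, Singular FBSDEs and scalar conservation laws driven by diffusion processes, Probab. Theory Related Fields 157 (2013), 333--388.

\bibitem{CI} N. Chafee and E. F. Infante, A bifurcation problem for a nonlinear partial differential equation of parabolic type, Applicable Anal. 4 (1974), 17--37.

\bibitem{CHW} T. Chen, X. Hu and Z. Wu, Problem of eigenvalues of stochastic Hamiltonian systems with boundary conditions and Markov chain, arXiv:2404.10398.

\bibitem{CR} M. G. Crandall and P. H. Rabinowitz, Bifurcation from simple eigenvalues, J. Funct. Anal. 8 (1971), 321--340.

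\bibitem{Del} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, Stochastic Process. Appl. 99 (2002), 209--286.

\bibitem{DF} F. Delarue and R. Foguen Tchuendom, Selection of equilibria in a linear quadratic mean-field game, Stochastic Process. Appl. 130 (2020), 1000--1040.

\bibitem{FI} A. Fromm and P. Imkeller, Existence, uniqueness and regularity of decoupling fields to multidimensional fully coupled FBSDEs, arXiv:1310.0499.

\bibitem{HP} Y. Hu and S. Peng, Solution of forward-backward stochastic differential equations, Probab. Theory Related Fields 103 (1995), 273--283.

\bibitem{JW1} G. Jing and P. Wang, A note on ``Problem of eigenvalues of stochastic Hamiltonian systems with boundary conditions'', C. R. Math. 359 (2021), 99--104.

\bibitem{JW2} G. Jing and P. Wang, Eigenvalues of stochastic Hamiltonian systems with boundary conditions and its application, arXiv:2101.00572.

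\bibitem{Kru} S. N. Kruzhkov, First order quasilinear equations in several independent variables, Math. USSR-Sb. 10 (1970), 217--243.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, Linear and Quasi-linear Equations of Parabolic Type, Amer. Math. Soc., 1968.

\bibitem{MPY} J. Ma, P. Protter and J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, Probab. Theory Related Fields 98 (1994), 339--359.

\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang and J. Zhang, On well-posedness of forward-backward SDEs: a unified approach, Ann. Appl. Probab. 25 (2015), 2168--2214.

\bibitem{MY} J. Ma and J. Yong, Forward-Backward Stochastic Differential Equations and Their Applications, Lecture Notes in Math. 1702, Springer, 1999.

\bibitem{Peng} S. Peng, Problem of eigenvalues of stochastic Hamiltonian systems with boundary conditions, Stochastic Process. Appl. 88 (2000), 259--290.

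\bibitem{Rab} P. H. Rabinowitz, Some global results for nonlinear eigenvalue problems, J. Funct. Anal. 7 (1971), 487--513.

\bibitem{ST} H. M. Soner and N. Touzi, Dynamic programming for stochastic target problems and geometric flows, J. Eur. Math. Soc. 4 (2002), 201--236.

\bibitem{Vaz} J. L. V\'azquez, The Porous Medium Equation: Mathematical Theory, Oxford Univ. Press, 2007.

\bibitem{WW} H. Wang and Z. Wu, Eigenvalues of stochastic Hamiltonian systems driven by Poisson process with boundary conditions, Bound. Value Probl. (2017), Paper No. 164.

\end{thebibliography}

\end{document}
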